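\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Doubly Exponential Accuracy in Generative Networks\\ with Normal Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
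\maketitle

\begin{abstract}
We study how many nodes a ReLU network needs to turn normal noise into a distribution given by a formula. First, we show that every positive density on a cube built from arithmetic operations, exponentials and logarithms can be generated to Wasserstein and total variation error $\eps$ with $O(\log\log(1/\eps))$ nodes and a constant number of inputs. Earlier constructions have size at least logarithmic in $1/\eps$, as does any network approximating a smooth, non-affine transport map. Second, we prove a matching lower bound for arbitrary weights and any amount of noise. In particular, the uniform, exponential, beta, Pareto and Student distributions each cost $\Theta(\log\log(1/\eps))$ nodes in total variation. Finally, we show that uniform noise can require exponentially larger networks for the same targets.
\end{abstract}

\section{Introduction}

A generative network applies a neural network to random noise, and that noise is nearly always uniform or normal. Does the choice matter? Bailey and Telgarsky \cite{BT} showed that either kind can be converted into the other, with error $\eps$, by a network of size polylogarithmic in $1/\eps$. Their conversion from normal to uniform uses $O(\log^5(1/\eps))$ nodes. They proved a lower bound of $\Omega(\log(1/\eps))$ in the opposite direction, and asked how far their constructions could be improved.

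It is natural to expect $\log(1/\eps)$ to be the limit in both directions. A network with $N$ nodes has at most $2^N$ affine pieces, so it approximates a curved function to only $O(N)$ digits. We show that with normal noise the \emph{distribution} of its output can nevertheless be correct to $2^{\Omega(N)}$ digits, for a very broad class of targets, and that this is optimal.

We work in the model of \cite{BT}. Networks are fully connected, their size is their number of nodes, and their weights are arbitrary real numbers. Our general construction uses large and precise weights, so it makes no claim about bit complexity.

\begin{definition}
For distributions $\mu,\nu$ on $\R^d$, the Wasserstein and total variation distances are
\[
W(\mu,\nu)=\inf \E|X-Y|,\qquad \TV(\mu,\nu)=\inf\Pr[X\ne Y],
\]
where both infima range over couplings of $X\sim\mu$ and $Y\sim\nu$.
\end{definition}

On the unit cube $W\le\sqrt d\,\TV$. The results are organized as follows.

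\begin{description}
\item[Section \ref{sec:upper}: Constructions from normal noise.]\hfill\\
Every positive elementary density on $[0,1]^d$ can be generated with $O(\log\log(1/\eps))$ nodes. More generally, width $O(w)$ and depth $O(L)$ give error $\exp(-w^L)$. The method extends to many classical distributions with unbounded support or singular densities.

\item[Section \ref{sec:lower}: A matching lower bound.]\hfill\\
For the uniform distribution and many others, $N$ hidden nodes leave error at least $\exp(-C^N)$, whatever the weights and the noise dimension.

\item[Section \ref{sec:needed}: The role of the hypotheses.]\hfill\\
With uniform noise of any dimension, a truncated exponential requires $\Omega(\sqrt{\log(1/\eps)})$ nodes. With normal noise, some analytic densities require a power of $\log(1/\eps)$.
\end{description}

Two tools developed along the way may be useful elsewhere.

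\begin{description}
\item[Unbiased rounding in the complex plane.]\hfill\\
A network can round a complex number to $O(\log\log(1/\eps))$ digits, with a random weight, so that every holomorphic function of it keeps its expected value up to $\eps$. Such roundings compose. A whole formula can therefore be evaluated at low precision with almost no bias.

\item[Separation of Gaussian integrals.]\hfill\\
If a sum of Gaussian integrals over moving polyhedra is very small on an interval, then so is its slowly varying part. The loss depends on the number of faces, and not on how degenerate the polyhedra are.
\end{description}

The longer proofs are given in the appendix.

\subsection{Related Work}

The closest work is \cite{BT}, from which we take the model, the use of tent maps on noise, and the removal of step activations. Its space-filling construction was extended to general targets in \cite{PMB,YLW}, and histogram targets were studied in \cite{MTY}. Another route to a generator is to approximate a transport map. For analytic maps this costs polylogarithmically many nodes \cite{Yar,EW,LSW}, and counting pieces shows that it must cost $\Omega(\log(1/\eps))$ \cite{Tel,Yar,SS}. We know of no earlier doubly logarithmic bound for ReLU generators.

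The ingredients of our constructions are classical. A wide normal variable is almost uniform modulo a lattice. This fact, and Gaussian randomized rounding, are basic in lattice cryptography \cite{MR,Pei}; adding noise before rounding is also known as dithering \cite{GS}. Finite Gaussian mixtures are known to converge very quickly to smooth mixtures \cite{MWY}. We use the exponential accuracy of the trapezoidal rule \cite{TW}, digit-by-digit evaluation as in CORDIC \cite{Vol}, the logarithmic-size description of a regular polygon \cite{BN}, and rejection sampling \cite{vN}. The new step is to combine rounding with the mean value property, so that it passes through arbitrary compositions.

Our lower bound is in the spirit of the Tur\'an--Nazarov inequality for exponential sums \cite{Naz}. It uses differential equations for orthant probabilities \cite{Pla,KT}, a factorization of Wronskian type \cite{VP}, and a decomposition of polyhedra into flipped cones \cite{AG,HK}. We prove the versions we need.

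\subsection{Notation for Networks and Formulas}

A ReLU network alternates affine maps with the coordinatewise map $t\mapsto t_+=\max\{t,0\}$. Its nodes include its inputs and outputs. Normal noise means independent $\cN(0,1)$ inputs, and uniform noise means independent $U([0,1])$ inputs.

A ReLU/Step network may also use the activation $\one[t>0]$. As in \cite{BT}, steps can be removed from a generator. Replace each by $(t/\delta)_+-(t/\delta-1)_+$. The output is unchanged unless some step of the original network receives a value in $(0,\delta)$, and the probability of this tends to zero with $\delta$. So doubling the width removes all steps at an arbitrarily small cost in total variation.

\begin{definition}
A \emph{circuit} with $s\ge1$ gates on a set $\cK\subseteq\R^d$ computes
\[
z_j=\ell_j(x,y_1,\dots,y_{j-1}),\qquad y_j=\exp z_j\ \text{ or }\ y_j=\log z_j\qquad(1\le j\le s),
\]
and outputs $\ell_{s+1}(x,y_1,\dots,y_s)$. Here the $\ell_j$ are affine with complex coefficients, and $\log$ is the principal branch. The circuit has \emph{condition number} $\kappa\ge2$ if the moduli of the coefficients of each $\ell_j$ sum to at most $\kappa$ and, for all $x\in\cK$, we have $|z_j|,|y_j|\le\kappa$, with $\dist(z_j,(-\infty,0])\ge1/\kappa$ at logarithm gates. A real function computed by such a circuit is \emph{elementary}.
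\end{definition}

Products are available, since $ab=\exp(\log(a+c)+\log(b+c))-c(a+b)-c^2$ for a large constant $c$. On compact sets we also obtain quotients by nonvanishing functions, real powers of positive functions, and trigonometric functions. For example, a density on the cube proportional to $e^{-V}$ is elementary whenever $V$ is a polynomial or a network with tanh, sigmoid or softplus activations.

\section{From Normal Noise to Elementary Densities}\label{sec:upper}

\subsection{The Uniform Distribution}

The usual way to make a normal variable uniform is to apply its CDF. It is much cheaper to fold it. Let $t_m(x)=\dist(mx,2\Z)$ be the tent map on $[0,1]$ with $m$ pieces. One layer of $w$ ReLUs computes $t_w$, and $t_w\circ t_m=t_{wm}$.

\begin{theorem}\label{thm:uniform}
For integers $w\ge2$ and $L\ge1$, there is a ReLU network with one normal input, width $w$ and $L+1$ hidden layers whose output lies in $[0,1]$ and is within total variation $3\exp(-w^L/8)$ of uniform.
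\end{theorem}

\begin{proof}
Put $m=w^L$. Clip $\frac12+Z/\sqrt m$ to $[0,1]$ and apply $t_m$. Except with probability $2e^{-m/8}$, the output is $\dist(Y,2\Z)$, where $Y=m/2+\sqrt m\,Z$. The density of $Y$ modulo $2$ has the Fourier series
\[
\frac12+\sum_{j\ge1}e^{-\pi^2j^2m/2}\cos\bigl(\pi j(y-m/2)\bigr),
\]
so it is within total variation $e^{-m/8}$ of uniform.
\end{proof}

\subsection{Evaluating a Formula in Expectation}

Folding relies on a symmetry of the uniform distribution. For another density $p$, we would like to accept a uniform proposal $x$ with probability proportional to $p(x)$. A network of our size cannot compute $p(x)$ to within $\eps$. However, a coin needs only the right \emph{average} probability of heads.

The difficulty is that an unbiased estimate usually acquires bias when it passes through a nonlinear gate. In the complex plane this can be avoided: if $u$ is rotationally symmetric, then $\E\psi(z+u)=\psi(z)$ for every holomorphic $\psi$. The next lemma obtains the same effect while moving $z$ to a point where the network can evaluate the gate exactly.

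Call $z\in\C$ \emph{admissible} for a gate if $|z|\le2\kappa$ and, for a logarithm gate, also $\dist(z,(-\infty,0])\ge1/(2\kappa)$.

\begin{lemma}\label{lem:round}
There is an absolute constant $Q_0$ with the following property. Let $\gamma$ be $\exp$ or $\log$, and let $w\ge2$ and $k$ be integers with $Q:=(w^k/2\pi)^{1/5}\ge\max\{Q_0,\kappa^{10}\}$. There is a ReLU/Step network of width $O(w)$ and depth $O(k)$ which, given an admissible $z$ and two normal inputs, computes $\gamma(z+u)$ exactly for a random $u$. There is also a random weight $\omega$ such that:
\begin{enumerate}
\item For every value of the noise, $|u|\le2Q^{-2}$ and $0\le\omega\le\kappa^{15}$.
\item If $\psi$ is holomorphic and bounded by $1$ on $\{|u|\le1/Q\}$, then $|\E[\omega\psi(u)]-\psi(0)|\le e^{-Q}$.
\item Given $O(1)$ values saved by the network, another network of the same width and depth can multiply a bounded complex number by $\omega$.
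\end{enumerate}
\end{lemma}

The network adds complex normal noise and rounds to a lattice. It sets $\omega=0$ unless the rounding error lies in a small regular polygon with $w^k$ sides. The noise hides the lattice, and the polygon supplies the rotational symmetry.

\begin{theorem}\label{thm:unbiased}
Let $f:\cK\to\R$ have a circuit with $s$ gates and condition number $\kappa$. Let $w\ge2$ and $\eps,\eta\in(0,1/3)$. There is a ReLU/Step network $F(x,Z)$ with $2s$ normal inputs $Z$, width $O(w+s+d)$ and depth $O\bigl(s\lceil\log_w(\kappa^s\eta^{-1}\ln(1/\eps))\rceil\bigr)$ such that, for all $x\in\cK$,
\[
|\E F(x,Z)-f(x)|\le\eps\qquad\text{and}\qquad\sup_Z|F(x,Z)-f(x)|\le\eta .
\]
\end{theorem}

\begin{proof}
Take the least $k$ for which $Q\ge Q_0\kappa^{20s}\eta^{-1}\ln(1/\eps)$. For $u\in\C^s$, let $f(x;u)$ be the output of the circuit when $u_j$ is added to the argument of gate $j$. Each gate is $2\kappa$-Lipschitz within distance $1/(2\kappa)$ of its unperturbed argument. By induction, when $\|u\|_\infty\le1/Q$, every argument and the output move by at most $(3\kappa^2)^s\|u\|_\infty\le\kappa^{4s}\|u\|_\infty$. In particular all arguments stay admissible, and $f(x;u)$ is holomorphic in $u$.

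Run the circuit using Lemma \ref{lem:round} at each gate, with fresh noise. This gives $\hat f=f(x;u_1,\dots,u_s)$ and weights $\omega_1,\dots,\omega_s$. Run it again with the noise set to zero to get a deterministic value $f_0$, and output
\[
F=\re\bigl(f_0+\omega_1\cdots\omega_s(\hat f-f_0)\bigr).
\]
Only $O(s+d)$ values are carried between gates, so the size is as claimed. Both $\hat f$ and $f_0$ are within $2\kappa^{4s}Q^{-2}$ of $f(x)$. Hence $|F-f(x)|\le6\kappa^{19s}Q^{-2}\le\eta$.

The function $\Psi(u)=f(x;u)-f_0$ is bounded by $1$ for $\|u\|_\infty\le1/Q$. Put
\[
e_j=\E[\omega_1\cdots\omega_j\Psi(u_1,\dots,u_j,0,\dots,0)].
\]
Condition on the first $j-1$ gates and apply Lemma \ref{lem:round} in the $j$th variable. This gives $|e_j-e_{j-1}|\le\kappa^{15s}e^{-Q}$. Since $e_0=f(x)-f_0$, the bias is at most $s\kappa^{15s}e^{-Q}\le\eps$.
\end{proof}

\subsection{From Expectations to Samples}

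Ordinary rejection sampling needs about $\log(1/\eps)$ rounds before its failure probability falls to $\eps$, which is too many. Instead we stop after a fixed number of rounds, and correct in advance for the failures.

\begin{lemma}\label{lem:reject}
Let $p$ be a probability density with respect to a distribution $\pi$, with $1/\Lambda\le p\le\Lambda$ and $\Lambda\ge2$. Suppose that $|F(x,Z)-p(x)|\le1/(2\Lambda)$ always, and that $|\E F(x,Z)-p(x)|\le\eps$. Then $p\,d\pi$ can be sampled to total variation $r\eps$, where $r=O(\Lambda\ln\Lambda)$, from $r+1$ samples of $\pi$, $r$ evaluations of $F$ and $r$ uniform variables. The sampling rule depends only on $\Lambda$.
\end{lemma}

\begin{proof}
Let $a=1/(4\Lambda)$, and take the least $r$ with $\varrho:=(1-a)^r\le1/(2\Lambda)$. Draw $X_1,\dots,X_{r+1}$ from $\pi$. For $i\le r$, accept $X_i$ if a fresh uniform variable is below
\[
a\,\frac{F(X_i,Z_i)-\varrho}{1-\varrho}\in[0,1].
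\]
Return the first accepted proposal, or $X_{r+1}$ if there is none.

If $F$ were replaced by $p$, each round would succeed with probability exactly $a$. The output would then have density $(1-\varrho)\frac{p-\varrho}{1-\varrho}+\varrho=p$. Given $X_i$, using $F$ changes the acceptance probability by at most $\eps$. Coupling the rounds gives the claim.
\end{proof}

Selecting the first accepted proposal takes constant depth. Its indicator is a threshold of the acceptance bits, and for a bit $\beta$ and $|t|\le C$,
\begin{equation}\label{eq:gate}
\beta t=\bigl(t+C(2\beta-1)\bigr)_+-C\beta .
\end{equation}
We can now prove the main upper bound.

\begin{theorem}\label{thm:main}
Let $p$ be a positive elementary density on $[0,1]^d$. There is a constant $C$ such that, for all integers $w\ge2$ and $L\ge1$, some ReLU network with at most $C$ normal inputs, width $Cw$ and depth $CL$ generates $p$ with Wasserstein and total variation error at most $\exp(-w^L)$. In particular, error $\eps$ needs only $O(\log\log(1/\eps))$ nodes.

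Explicitly, suppose $p$ has $s$ gates, condition number $\kappa$ and values in $[1/\Lambda,\Lambda]$, with $\Lambda\ge2$. For $\eps<1/3$, the number of nodes is at most an absolute constant times
\[
s(s+d)\,\Lambda\ln\Lambda\cdot\bigl(s\ln\kappa+\ln\Lambda+\ln\ln(d/\eps)\bigr).
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:reject} with $\pi$ uniform, running the rounds in parallel. Put $\eps'=\eps/(10rd^{3/2})$. Take $F$ from Theorem \ref{thm:unbiased} with bias $\eps'$ and $\eta=1/(2\Lambda)$. Make each uniform variable by Theorem \ref{thm:uniform}, with error $\eps'$. Finally, remove the steps and clip the output to the cube.

The total variation error is at most $\eps/\sqrt d$. The network has $O(r(s+d))$ inputs, width $O(r(dw+s))$ and depth $O(s\lceil\log_w(\kappa^s\Lambda\ln(1/\eps'))\rceil)$. Take $\eps=\exp(-w^L)$ for the first claim and $w=2$ for the second.
\end{proof}

The theorem also covers marginals of elementary densities, since outputs can be dropped. The same proof handles an elementary conditional density $p(x\mid y)$, with $y$ as an extra input to $F$. An autoregressive model can therefore be generated one coordinate at a time, with $\Lambda$ bounding only its conditional densities.

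Other choices of $\pi$ give targets with singularities or unbounded support.

\begin{corollary}\label{cor:classical}
Consider densities proportional to
\[
t^{a-1}\psi(t)\ \text{ on }(0,1],\qquad t^{-a-1}\psi(1/t)\ \text{ on }[1,\infty),\qquad e^{-at}\psi(e^{-t})\ \text{ on }[0,\infty),
\]
where $a>0$ and $\psi$ is positive and elementary on $[0,1]$. Every finite mixture of affine images of such distributions can be generated from normal noise, to total variation $\eps$, by a ReLU network with $O(\log\log(1/\eps))$ nodes.
\end{corollary}

After splitting the support, this includes the exponential, Laplace, logistic, Pareto, beta, $F$, Cauchy and Student distributions.

\begin{corollary}\label{cor:decoder}
Let $f:\cK\to\R$ have $s$ gates and condition number $\kappa$, and let $0<\tau\le1$ and $\eps<1/3$. There is a ReLU/Step network with $O\bigl(s^2(s+d)\ln(\kappa\tau^{-1}\ln(1/\eps))\bigr)$ nodes which, given any $y\in\cK$ and normal noise, generates $\cN(f(y),\tau^2)$ to total variation $\eps$.
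\end{corollary}

Applied to each output coordinate, this converts a tanh decoder with bounded latent variables and Gaussian observation noise into a ReLU generator. The overhead in the dimensions and the size of the decoder is polynomial.

\section{Lower Bounds for Normal Noise}\label{sec:lower}

Could more noise, or extreme weights, give a still faster rate? Counting pieces does not answer this directly, since even a single piece can produce a complicated density. The next theorem rules out both possibilities.

\begin{theorem}\label{thm:lower}
Suppose that, on some interval, one coordinate of $\nu$ has a positive density of the form
\[
p(t)=c\,e^{bt}\prod_{j=1}^J(t-\xi_j)^{\alpha_j},
\]
with $J\ge0$, real $b,\alpha_j$, and distinct complex $\xi_j$. There is a constant $C$, depending only on $\nu$, with the following property. If $\mu$ is generated from normal noise of any dimension by a ReLU network with $N\ge1$ hidden nodes, then
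\[
\min\{W(\mu,\nu),\TV(\mu,\nu)\}\ge\exp(-C^N).
\]
\end{theorem}

Some hypothesis on the target is needed, since a normal distribution is free. Together with Section \ref{sec:upper}, the theorem gives exact orders of growth.

\begin{corollary}
With normal noise, the uniform, exponential, Laplace, Pareto, beta, $F$, Cauchy and Student distributions each require $\Theta(\log\log(1/\eps))$ nodes for total variation error $\eps$. The same holds, in both distances, for every positive polynomial density on $[0,1]^d$.
\end{corollary}

The proof starts by writing the output density as a sum of $2^{O(N)}$ Gaussian orthant integrals. We then rewrite each orthant in terms of cones on which the Gaussian density is largest at the apex.

\begin{lemma}\label{lem:orthant}
Let $\Sigma$ be a positive definite $N\times N$ matrix and let $m\in\R^N$. For $S\subseteq\{1,\dots,N\}$, let $\lambda^S$ equal $-\Sigma_{SS}^{-1}m_S$ on $S$ and zero elsewhere, and let $y^S=m+\Sigma\lambda^S$. Suppose that, for every $S$, we have $\lambda_i^S\ne0$ for $i\in S$ and $y_i^S\ne0$ for $i\notin S$. Then, for every $v$ with no zero coordinate,
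\[
\one[v>0]=\sum_{S:\ y^S\ge0}\ \prod_{i\in S}\sgn(\lambda_i^S)\,\one[\lambda_i^Sv_i>0].
\]
\end{lemma}

Each resulting term is $e^{-q(t)}$ times an amplitude, where $q$ is quadratic. Along a line at $45^\circ$ in the complex plane, the amplitude is bounded and $|e^{-q}|$ is a pure exponential. The terms can thus be sorted by their rates of decay. To show that terms with different rates cannot nearly cancel, we use a differential equation which they all satisfy.

\begin{lemma}\label{lem:factor}
Let $A(t)$ be an upper triangular matrix of size at most $M$, with polynomial entries of degree at most one and diagonal entries $-q_i'$. Let $c$ be a constant row vector. There is a product of at most $M$ operators of the form $\partial_t+q_i'-\rho'/\rho$ which annihilates $c\,\mathbf g$ for every solution of $\mathbf g'=A\mathbf g$. Each $\rho$ is a nonzero rational function with at most $M^2$ zeros and poles in $\C$, counted with multiplicity.
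\end{lemma}

The off-diagonal entries of $A$ may be enormous, but they affect only the locations of these zeros and poles. This is why no bound on the weights is needed. We conclude that the slowly varying terms alone approximate $p$ extremely well. Their sum is an entire function of controlled growth and is integrable on $\R$. On the other hand, $p$ either has a singularity or is not integrable on $\R$.

\section{Uniform Noise and Analytic Targets}\label{sec:needed}

Theorem \ref{thm:main} assumes that the noise is normal and that the target has a formula. Neither assumption can be dropped. For the first, we extend the CDF argument of \cite{BT} to several inputs.

\begin{proposition}
Let $\nu$ have a smooth density $p$ on $[0,1]$. If $\mu$ is generated by a ReLU network with $n$ uniform inputs and $N$ nodes, then $W(\mu,\nu)$ and $\TV(\mu,\nu)$ are both at least $2^{-O(nN)}\min_{[0,1]}|p^{(n)}|$.
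\end{proposition}

\begin{proof}
The network is affine on each of at most $2^N$ polytopes. Each has at most $3N$ facets, and hence at most $8^N$ vertices. Between consecutive images of vertices, the CDF of $\mu$ is a polynomial of degree at most $n$. It is therefore such a polynomial on some $[x,x+(n+2)\eta)\subseteq[0,1]$, where $\eta=17^{-N}/(n+2)$.

Let $e$ be the difference of the two CDFs. Its $(n+1)$st finite difference with step $\eta$ has modulus at least $\eta^{n+1}\min|p^{(n)}|$ on $(x,x+\eta)$. Integrating gives $2^{n+1}\int_0^1|e|\ge\eta^{n+2}\min|p^{(n)}|$. Both distances are at least $\int_0^1|e|$.
\end{proof}

Take $p\propto e^{-t}$ on $[0,1]$. With normal noise this costs $\Theta(\log\log(1/\eps))$ nodes. With uniform noise it costs $\Omega(\log(1/\eps))$ nodes for fixed $n$, and $\Omega(\sqrt{\log(1/\eps)})$ however $n$ is chosen. So the two standard kinds of noise are exponentially far apart.

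\begin{proposition}
There is a positive analytic density on $[0,1]$ which requires $\Omega(\log^{1/3}(1/\eps))$ nodes for Wasserstein error $\eps$ from normal noise.
\end{proposition}

\begin{proof}
Let $p=1+\sum_{j\ge1}a_j4^{-j}\cos(2\pi jt)$, with the $a_j$ independent and uniform on $[-1,1]$. Being within $2\eps$ of a fixed distribution confines $a_j$ to an interval of length $O(j4^j\eps)$. This event has probability $\exp(-\Omega(\log^2(1/\eps)))$.

Networks with $N$ nodes, clipped to $[0,1]$, fit in one acyclic architecture with $O(N)$ units and $O(N^2)$ weights. Its pseudodimension is at most a constant times the product of these numbers \cite{BHLM}. Hence they have an $\eps$-cover in Gaussian $L^1$ of size $(1/\eps)^{O(N^3)}$ \cite{Hau}. Take $N$ to be a small multiple of $\log^{1/3}(1/\eps)$, and apply a union bound and the Borel--Cantelli lemma along $\eps=2^{-k}$.
\end{proof}

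\section{Conclusions and Future Work}

With normal noise, generating a distribution can be exponentially cheaper than approximating a smooth map which transports the noise to it. Bounds obtained through function approximation can therefore be very far from the truth.

Our bounds match in $\eps$, but we have not determined the dependence on dimension. For instance, does the uniform distribution on $[0,1]^d$ need $\Omega(d\log\log(1/\eps))$ nodes? The number of inputs in Theorem \ref{thm:main} also depends on the formula, and it is possible that $d+O(1)$ inputs always suffice.

Finally, Theorem \ref{thm:uniform} with $w=2$ uses bounded weights, while the general construction uses very steep ramps. It would be interesting to know which other targets allow doubly exponential accuracy with moderate weights, since those are the constructions that training might find.

\appendix
\section{Omitted proofs}

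Throughout, $D(z,r)$ denotes a closed complex disc.

\subsection{Proof of Lemma \ref{lem:round}}

Put $K=w^k$, $h=2\pi/K=Q^{-5}$ and $\sigma=Q^{-3}$. Write $[t]$ for the multiple of $h$ nearest to $t$, with ties rounded up. All inequalities below hold once $Q_0$ is large enough.

\paragraph{Exact operations.}
A \emph{switch} acts on $O(1)$ bounded variables. It applies one of $w$ affine maps, according to which of $w$ disjoint regions contains the input. Each region is a Boolean combination of $O(1)$ affine inequalities. By \eqref{eq:gate}, a switch has width $O(w)$ and constant depth. Each of the following maps takes $O(k)$ switches:
\begin{enumerate}
\item[(a)] $(t,v)\mapsto([t],e^{\lambda[t]}v)$, for $|t|\le K$, bounded $v\in\C$ and a fixed $\lambda\in\C$;
\item[(b)] $t\mapsto[\ln t]$, for $|\ln t|\le K$;
\item[(c)] $v\mapsto([\arg v],e^{-i[\arg v]}v)$, for bounded $v\in\C$.
\end{enumerate}

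For (a), let $t_0=[-K]$ and start from $(t-t_0+h/2,\,t_0,\,e^{\lambda t_0}v)$. For $j=2k-1,\dots,0$, find the $c\in w^jh\{0,\dots,w-1\}$ such that the first coordinate lies in $[c,c+w^jh)$. Subtract $c$ from the first coordinate, add it to the second, and multiply the third by $e^{\lambda c}$.

For (b), run the same search on $\ln t$. The tests compare $t$ with constants, and the updates multiply it by constants. For (c), run it with $k$ digits on $\arg v$. The regions are sectors and the updates are rotations. Here the argument is taken in a window of length $2\pi$ which has endpoints in $h(\Z+\frac12)$ and contains $[-\pi+h,\pi-h]$. Its value at $v=0$ is immaterial.

Let $P$ be the regular $K$-gon centered at zero with circumradius $h/(16\kappa)$ and outer normals $e^{ib}$, $b\in h\Z$. Membership in $P$ is decided by (c) and one comparison. Its area satisfies $|P|\ge h^2/(128\kappa^2)$.

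\paragraph{The network.}
Form from the two inputs a complex normal variable $G$ with density $\pi^{-1}e^{-|G|^2}$. Clip its real and imaginary parts to $[-Q,Q]$ to get $\tilde G$, and put $U=z+\sigma\tilde G$. Define a map $g$ and a point $\zeta$ of the lattice $h\Z+ih\Z$ as follows.
\begin{itemize}
\item For an exponential gate, $g$ is the identity and $\zeta=[\re U]+i[\im U]$. The output is $e^\zeta$, computed by (a).
\item For a logarithm gate, $g=\exp$ and $\zeta=[\ln\re(e^{-ib}U)]+ib$, where $b=[\arg U]$. The output is $\zeta$, computed by (b) and (c).
\end{itemize}
Set
\[
u=g(\zeta)-z,\qquad \omega=\frac{h^2}{|P|}\,|g'(\zeta)|^2\,\one[U-g(\zeta)\in P].
\]
Since $|g'(\zeta)|^2$ is $1$ or $e^{2\re\zeta}$, claim 3 follows from (a) and \eqref{eq:gate}.

Let $\zeta_0=g^{-1}(z)$, using the principal branch, and let $D_0=D(\zeta_0,Q^{-5/4})$. On $D_0$ we have $|g'/g'(\zeta_0)-1|\le\frac12$. So $g$ is bi-Lipschitz there with constant $4\kappa$, and $g(D_0)\subseteq D(z,1/Q)$. For a logarithm gate, this last disc avoids the branch cut.

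For both gates $|\zeta-g^{-1}(U)|\le h$. It follows that $\zeta\in D_0$, that the output is $\gamma(z+u)$, and that $|u|\le\sqrt2\,Q^{-2}+4\kappa h\le2Q^{-2}$. Also $\omega\le2^{11}\kappa^4\le\kappa^{15}$. This proves claim 1.

\paragraph{The expectation as a lattice sum.}
Let $\cS$ be an axis-parallel rectangle around $\zeta_0$. Choose its sides to have coordinates in $h(\Z+\frac12)$ and to lie at distances between $Q^{-3/2}$ and $2Q^{-3/2}$ from $\zeta_0$. Since $\kappa\le Q^{1/10}$, the set $g(\cS)$ contains $D(z,3Q^{-2})$. In particular $\zeta\in\cS$.

Suppose a lattice point $\zeta'\in\cS$ satisfies $U-g(\zeta')\in P$. We claim that $\zeta'=\zeta$. This is clear when $g$ is the identity. Otherwise $U=e^{\zeta'}(1+v)$ with $|v|\le h/4$. Then $|\arg(1+v)|$ and $|\ln\re(1+v)|$ are less than $h/2$, so the two roundings recover $\zeta'$. Therefore
\[
\omega\psi(u)=\frac{h^2}{|P|}\sum_{\zeta'}|g'(\zeta')|^2\,\psi(g(\zeta')-z)\,\one[U-g(\zeta')\in P],
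\]
with the sum taken over lattice points of $\cS$. The right side is bounded by $Q^{O(1)}$ for every $U\in\C$, and clipping has probability at most $e^{-Q^2}$. Up to an error $Q^{O(1)}e^{-Q^2}$, its expectation is thus
\begin{equation}\label{eq:lattice}
\frac1{|P|}\int_P h^2\sum_{\zeta'}H_v(\zeta')\,dv,\qquad
H_v(\xi)=|g'(\xi)|^2\,\psi(g(\xi)-z)\,\frac{e^{-|g(\xi)-z+v|^2/\sigma^2}}{\pi\sigma^2}.
\end{equation}

\paragraph{Replacing the sum by an integral.}
We use the contour form of the trapezoidal rule. Let $H$ be holomorphic on $[\alpha,\beta]+i[-\tau,\tau]$, where $\alpha,\beta\in h(\Z+\frac12)$ and $\tau\ge h$. Let $\Gamma_\pm$ be the upper and lower boundary paths from $\alpha$ to $\beta$. The residue theorem gives
\[
h\sum_{\alpha<jh<\beta}H(jh)-\int_\alpha^\beta H=\sum_\pm\int_{\Gamma_\pm}\frac{H(t)\,dt}{e^{\mp2\pi it/h}-1}.
\]
The kernels have modulus at most $1$ on the vertical sides, and at most $2e^{-2\pi\tau/h}$ on the horizontal sides.

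Take $\tau=Q^{-4}$ and write $\xi=a+ib$. Extend $H_v$ holomorphically in $a$ or in $b$ by replacing $\overline{g(\xi)}$ with $g(a-ib)$, and likewise for $g'$. Let $\Delta$ be the value of $g(\xi)-z+v$ at a real point $(a,b)$ of $\cS$. An imaginary shift of size at most $\tau$ changes $|\Delta|^2$ into $(\Delta+e_1)(\bar\Delta+e_2)$, where $|e_1|,|e_2|\le4\kappa\tau\le\sigma$. The real part of this product is at least $|\Delta|^2/2-3\sigma^2$. The extension therefore satisfies
\[
|H_v|\le Q^{O(1)}e^{-|\Delta|^2/(2\sigma^2)}.
\]
On $\partial\cS$ we have $|\Delta|\ge2Q\sigma$. Applying the rule in each variable in turn gives
\[
\Bigl|h^2\sum_{\zeta'}H_v(\zeta')-\int_\cS H_v\Bigr|\le Q^{O(1)}e^{-2\pi Q}.
\]

\paragraph{The mean value property.}
The factor $|g'|^2$ is the Jacobian of $g$. Thus $\int_\cS H_v$ is the integral of $\psi(\cdot-z)$ over $g(\cS)$ against a radial Gaussian centered at $z-v$. The disc $D(z-v,Q\sigma)$ contributes exactly $(1-e^{-Q^2})\psi(-v)$, and the rest contributes at most $e^{-Q^2}$ in modulus.

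Finally, symmetry gives $\int_Pv^j\,dv=0$ for $0<j<K$. The $j$th Taylor coefficient of $\psi$ is at most $Q^j$ in modulus. So the average of $\psi(-v)$ over $P$ is within $\sum_{j\ge K}(hQ)^j\le2^{-K}$ of $\psi(0)$. Substituting into \eqref{eq:lattice}, the errors sum to at most $e^{-Q}$. This proves claim 2. \qed

\subsection{Proof of Corollary \ref{cor:classical}}

Let $U$ be uniform, let $J\ge0$ be an independent integer with $\Pr[J=j]\propto2^{-aj}$, and put $Y=2^{-J}$. In the three cases, use the proposals
\[
Y(1+U)/2,\qquad (1+U)/Y,\qquad (J+U)\ln2 .
\]
The densities of the targets with respect to these proposals are proportional to
\[
(1+U)^{a-1}\psi\bigl(Y(1+U)/2\bigr),\qquad(1+U)^{-a-1}\psi\bigl(Y/(1+U)\bigr),\qquad2^{-aU}\psi(Y2^{-U}).
\]
Each is a positive elementary function of $(Y,U)\in[0,1]^2$, so Theorem \ref{thm:unbiased} and Lemma \ref{lem:reject} apply.

It remains to generate $Y$ and the proposal. The binary digits of $J$ are independent. Keeping only the lowest $k=O(\log\log(1/\eps))$ of them changes its law by $2^{-a2^k}\le\eps$. A switch draws one digit by comparing an auxiliary uniform variable with a constant, and rescales that variable to be uniform again. The same switch updates $Y$ and the proposal, by multiplying by a constant or adding one. This takes constant width and depth $O(k)$.

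Theorem \ref{thm:uniform} supplies the uniform variables, and one more switch selects a component of the mixture. Removing the steps and rescaling $\eps$ finishes the proof. \qed

\subsection{Proof of Corollary \ref{cor:decoder}}

Let $R=2+\sqrt{2\ln(1/\eps)}$. Theorem \ref{thm:unbiased}, with its noise set to zero, gives $f_0$ with $|f_0-f(y)|\le\tau/(10R)$. Put $\Delta=(f(y)-f_0)/\tau$. The density of $\cN(\Delta,1)$ with respect to $\cN(0,1)$ is $\exp(\Delta x-\Delta^2/2)$.

Regard this as a function of $(y,f_0,x)$, on the set where $|\Delta|\le1/(10R)$ and $|x|\le R$. It has $s+O(1)$ gates, condition number $(\kappa R/\tau)^{O(1)}$, and values in $[0.9,1.11]$. If both normal distributions are conditioned on $[-R,R]$, then they and their density ratio change by $O(\eps)$.

Apply Theorem \ref{thm:unbiased} with $\eta=1/8$ and Lemma \ref{lem:reject} with $\Lambda=2$, using clipped normal proposals. For small $\eps$ this gives $X$ within total variation $O(\eps)$ of $\cN(\Delta,1)$. Output $f_0+\tau X$, and rescale $\eps$. \qed

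\subsection{Proof of Lemma \ref{lem:orthant}}

Let $E$ be the diagonal matrix of signs of $v$, and define
\[
\Phi(x)=x_+-\Sigma E(-x)_+ .
\]
A solution of $\Phi(x)=m$ whose negative coordinates form the set $S$ must have $x_+=y^S$ and $E(-x)_+=\lambda^S$. Such a solution exists exactly when $y^S\ge0$ and $\lambda_i^Sv_i>0$ for all $i\in S$. It has no zero coordinate, and the Jacobian determinant there is $\det(\Sigma_{SS})\prod_{i\in S}\sgn(v_i)$. So the right side of the lemma is the signed number of preimages of $m$.

The map $\Phi$ is positively homogeneous. It vanishes only at zero, as one sees by taking the inner product with $E(-x)_+$. This remains true as $\Sigma$ moves linearly to the identity. The signed count is therefore a Brouwer degree, and can be computed at $\Sigma=I$. There $\Phi_i(x)$ is $x_i$ if $v_i>0$ and $|x_i|$ otherwise. The degree is one if $v>0$, and zero otherwise. \qed

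\subsection{Proof of Lemma \ref{lem:factor}}

For a row vector $v$ of rational functions, put $\nabla v=v'+vA$, so that $(v\mathbf g)'=(\nabla v)\mathbf g$. Start with $v_1=c$. If $v_j\ne0$, let $\rho_j$ be its first nonzero entry, in position $i_j$, and set
\[
v_{j+1}=\nabla v_j+(q_{i_j}'-\rho_j'/\rho_j)v_j .
\]
By triangularity, $v_{j+1}$ vanishes in all positions up to $i_j$. The process thus reaches zero within $M$ steps, which gives the annihilating product.

Each $v_j$ equals $\nabla^{j-1}c$ plus a rational combination of $c,\dots,\nabla^{j-2}c$. Hence $\rho_1\cdots\rho_j$ is the minor with rows $c,\dots,\nabla^{j-1}c$ and columns $i_1,\dots,i_j$. This minor is a polynomial of degree at most $j(j-1)/2$, and $\rho_j$ is a quotient of two such minors. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Keep only the relevant output coordinate, and let $I$ be the interval in the statement. Shrink $I$ so that $|I|\le1$ and $p$ is holomorphic and bounded within distance $|I|$ of it. Constants in this proof depend only on $p$ and $I$.

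Put $M=8^N$. Suppose one of the two distances is less than $\eps=e^{-B}$. We will show that $B\le M^{O(1)}$, so we may assume that $B$ exceeds any fixed power of $M$.

\paragraph{Step 1: Orthant integrals.}
Consider an activation pattern which has positive probability. On this pattern the output equals an affine function $X$ of the noise. Up to a null set, the pattern is an event $\{Y_1,\dots,Y_N>0\}$ with the $Y_i$ affine. We may replace any constant constraint by $Y_i=1$, so that $\Pr[Y_i=0]=0$.

Add to each of $X,Y_1,\dots,Y_N$ an independent normal variable with small variance and small generic mean. Then $X\sim\cN(\mu_0,\sigma^2)$ with $\sigma>0$. Given $X=t$, we have $Y\sim\cN(m(t),\Sigma)$, with $m$ affine and $\Sigma$ positive definite. Let $g(t)$ be the sum, over patterns, of the density of $X$ at $t$ times $\Pr[Y>0\mid X=t]$. By dominated convergence, a small enough perturbation ensures that
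\begin{equation}\label{eq:weak}
\Bigl|\int\varphi\,(p-g)\Bigr|\le\eps\qquad\text{for every $1$-Lipschitz $\varphi$ supported in $I$.}
\end{equation}

For each pattern and each $S$, define $\lambda^S(t)$ and $y^S(t)$ as in Lemma \ref{lem:orthant}, and put
\[
q_S(t)=\frac{(t-\mu_0)^2}{2\sigma^2}+\frac12\,m_S(t)^\top\Sigma_{SS}^{-1}m_S(t).
\]
These quadratics satisfy $q_S''\ge\sigma^{-2}$, and $0\le q_{S'}\le q_S$ on $\R$ whenever $S'\subseteq S$.

By genericity, none of the affine functions $\lambda_i^S$ ($i\in S$) and $y_i^S$ ($i\notin S$) vanishes identically. Their zeros and the minimizers of the $q_S$ make up at most $(N+1)4^N\le M$ points. Choose an interval $(x_0-\delta,x_0+\delta)\subseteq I$ containing none of them, with $\delta=|I|/(2M+2)$.

Apply Lemma \ref{lem:orthant} with $m=m(x_0)$. It is an identity between indicator functions, so it can be integrated for every $t$. It writes $g$ as a sum, with signs, of at most $M$ \emph{terms}
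\begin{equation}\label{eq:term}
T(t)=\frac{e^{-q_S(t)}}{\sqrt{2\pi}\,\sigma}\,A(t),\qquad A(t)=\E\bigl[e^{-\lambda^S(t)\cdot V}\one[V\in\mathcal C]\bigr].
\end{equation}
Here $V\sim\cN(0,\Sigma_{SS})$ and $\mathcal C=\{v\in\R^S:\lambda_i^S(x_0)v_i>0\text{ for all }i\in S\}$. For real $t$, the term $T(t)$ is the density of $X$ times $\Pr[Y_S\in\mathcal C\mid X=t]$. It is entire, and $|A(x+iy)|\le A(x)$. Consequently
\begin{equation}\label{eq:growth}
\int_\R|T|\le1,\qquad |T(x+iy)|\le\sqrt{q_S''}\;e^{q_S''y^2/2}.
\end{equation}

\paragraph{Step 2: Smallness on a disc.}
Let $q=q_S$ and $t\in D(x_0,\delta/4)$. The signs of the $\lambda_i^S(\re t)$ are the same as at $x_0$, so $|A(t)|\le1$. The minimizer of $q$ is at distance at least $\delta$ from $x_0$, so
\begin{equation}\label{eq:q}
\re q(t)\ge q(x_0)/2,\qquad q''\le2q(x_0)/\delta^2,\qquad|q'(t)|\le3q(x_0)/\delta .
\end{equation}
Hence $|T(t)|\le\delta^{-1}e^{-q(x_0)/4}$.

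It follows that $|p-g|\le M^{O(1)}$ on this disc. Cauchy's estimate gives the same kind of bound for $(p-g)'$ on $D(x_0,\delta/8)$. Use triangular bumps of half-width $\eps^{1/3}$ in \eqref{eq:weak}. This gives $|p-g|\le M^{O(1)}\eps^{1/3}$ at real points within $\delta/16$ of $x_0$. The two-constants theorem extends this to $D(x_0,\delta/8)$, with a smaller absolute exponent of $\eps$.

Now discard all terms with $q_S(x_0)>B$. Let $u$ be $p$ minus the signed sum of the remaining terms. For an absolute constant $c_0>0$, we have shown that
\begin{equation}\label{eq:small}
|u|\le M^{O(1)}e^{-c_0B}\qquad\text{on }D(x_0,\delta/8).
\end{equation}

\paragraph{Step 3: A differential equation.}
Fix a remaining term. The joint density of $(X,Y_S)$ is a constant multiple of $e^{-\mathcal Q(t,y)}$, where $\mathcal Q$ is quadratic with minimum zero. For $S'\subseteq S$, let $g_{S'}(t)$ be the integral of this density over the face $y_{S'}=0$ of the closure of $\mathcal C$. Thus $g_\emptyset=T$.

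The minimum of $\mathcal Q(t,\cdot)$ on the subspace $y_{S'}=0$ is $q_{S'}(t)$. Its minimizer moves with a constant velocity $\beta$, and $(\partial_t+\beta\cdot\nabla_y)\mathcal Q=q_{S'}'$ on that subspace. Integrating by parts gives
\[
g_{S'}'=-q_{S'}'\,g_{S'}+\sum_{i\in S\setminus S'}\pm\beta_i\,g_{S'\cup\{i\}}.
\]
Together the terms form a triangular system, with one block per term and total size at most $6^N$. Setting any blocks to zero gives another solution. So Lemma \ref{lem:factor}, applied to the sum of the terms, gives an operator $\mathcal D$ which annihilates each term separately.

The ratio $(\mathcal Dp)/p$ is rational. It has $M^{O(1)}$ poles, each of order at most $M$, and it grows at most like $|t|^M$. If $\mathcal Dp$ is not identically zero, append the factor $\partial_t-(\mathcal Dp)'/\mathcal Dp$.

From now on, count $p$ as a term of $u$, with exponent $q(t)=-bt$. We have a product $\mathcal D_\ell\cdots\mathcal D_1$, with $\ell\le M+1$, which annihilates every term of $u$. Its factors have the form
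\[
\mathcal D_k=\partial_t+q_k'-R_k'/R_k .
\]
Each $q_k$ is either $-bt$ or some $q_{S'}$ with $q_{S'}(x_0)\le B$. Each $R_k$ is a product of $M^{O(1)}$ real powers of linear functions, and the moduli of its exponents sum to $M^{O(1)}$.

Choose a real $x_1$ within $\delta/16$ of $x_0$ so that the line
\[
t(\tau)=x_1+(1+i)\tau,\qquad\tau\in\R,
\]
stays at distance at least $\delta_1=M^{-O(1)}$ from the $\xi_j$ and from the roots of all these linear functions. This is possible because each point excludes an interval of length $O(\delta_1)$. Take $\delta_1\le\delta/16$.

On $D(x_1,\delta_1/2)$, the coefficients of the $\mathcal D_k$ are at most $BM^{O(1)}$, by \eqref{eq:q}. Write $u^{[k]}=\mathcal D_k\cdots\mathcal D_1u$. Cauchy's estimate on $\ell$ nested discs, with \eqref{eq:small}, gives
\begin{equation}\label{eq:jumps}
|u^{[k]}(x_1)|\le\exp(M^{O(1)})\,B^{M+1}e^{-c_0B}\qquad(0\le k\le\ell).
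\end{equation}

\paragraph{Step 4: Behavior along the line.}
For a real quadratic $q$ we have $\re q(t(\tau))=q(x_1)+q'(x_1)\tau$. Call $q'(x_1)$ the \emph{rate} of $q$, and of any term with exponent $q$.

We claim that each amplitude $A$ in \eqref{eq:term}, and each of its derivatives, is bounded on the line. No uniformity in the network is needed here. The case $S=\emptyset$ is trivial. Otherwise, polar coordinates on $\mathcal C$ reduce the claim to bounding
\[
\int_0^\infty r^j\exp\bigl(-\alpha r-(1+i)\tau\beta r-\gamma r^2\bigr)\,dr .
\]
Here $\beta$ is real, $\gamma>0$, and $\alpha$ is bounded below by a positive number over all directions in $\mathcal C$.

Rotate the contour to the ray of angle $\pi/4$. For $0\le\vartheta\le\pi/4$ we have $0\le\cos(\vartheta+\pi/4)\le\cos2\vartheta$. So on large arcs the quadratic part dominates the part containing $\tau$, and the arcs contribute nothing in the limit. On the new ray both of these parts are imaginary, and the integrand has modulus $r^je^{-\alpha r/\sqrt2}$. This proves the claim.

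The amplitude $e^{-bt}p(t)$, continued along the line, has polynomial growth, as do its derivatives. Therefore, if a term has rate $r$, then its image under $\mathcal D_k\cdots\mathcal D_1$ is bounded on the line by $e^{-r\tau}$ times a polynomial in $|\tau|$.

\paragraph{Step 5: Separating the rates.}
Let $\theta$ be at distance at least $1$ from $-b$ and from the rates of all the $q_S$. Let $v$ be the part of $u$ consisting of the terms with rate greater than $\theta$. Define
\[
U_k(\tau)=\begin{cases}e^{\theta\tau}\,v^{[k]}(t(\tau)),&\tau\ge0,\\ e^{\theta\tau}\,(v-u)^{[k]}(t(\tau)),&\tau<0.\end{cases}
\]
By Step 4, $U_k$ is bounded. Its jump at zero is $u^{[k]}(x_1)$, and $U_\ell=0$.

Put $E_k(\tau)=e^{\theta\tau}R_k(t(\tau))e^{-q_k(t(\tau))}$, and let $r_k$ be the rate of $q_k$. Away from zero,
\[
(U_{k-1}/E_k)'=(1+i)\,U_k/E_k .
\]
Since the line avoids the roots by $\delta_1$, we also have
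\[
\Bigl|\frac{E_k(\tau)}{E_k(\tau')}\Bigr|\le\Bigl(1+\frac{2|\tau-\tau'|}{\delta_1}\Bigr)^{M^{O(1)}}e^{(\theta-r_k)(\tau-\tau')}.
\]
Integrate the differential equation from $-\infty$ if $r_k>\theta$, and from $+\infty$ otherwise. The boundary term vanishes, and on the range of integration the last exponential is at most $e^{-|\tau-\tau'|}$. Including the jump, we obtain
\[
\|U_{k-1}\|_\infty\le\exp(M^{O(1)})\bigl(\|U_k\|_\infty+|u^{[k-1]}(x_1)|\bigr).
\]
Induction from $k=\ell$, with \eqref{eq:jumps}, gives $\|U_0\|_\infty\le\exp(M^{O(1)})B^{M+1}e^{-c_0B}$.

There are at most $M$ rates. We can therefore choose two such thresholds $\theta_-<-b<\theta_+$, both of modulus $O(M)$. Subtracting the corresponding functions $v$ leaves $p-\tilde g$, where $\tilde g$ is the signed sum of the remaining terms of $g$ with rates between $\theta_-$ and $\theta_+$. Thus
\begin{equation}\label{eq:slow}
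\mathcal E:=\max_{0\le\tau\le|I|/4}|(p-\tilde g)(t(\tau))|\le\exp(M^{O(1)})\,B^{M+1}e^{-c_0B}.
\end{equation}

\paragraph{Step 6: The slow terms cannot match the target.}
Each term of $\tilde g$ has $|q'(x_1)|=O(M)$, and the minimizer of $q$ is at least $\delta/2$ from $x_1$. Hence $q''\le M^{O(1)}$. By \eqref{eq:growth}, the entire function $\tilde g$ satisfies $\int_\R|\tilde g|\le M$, and $|\tilde g|\le\exp(M^{O(1)})$ on any disc about zero of radius $M^{O(1)}$. We claim that
\begin{equation}\label{eq:final}
\mathcal E\ge\exp(-M^{O(1)}).
\end{equation}

Suppose first that every $\alpha_j$ is a nonnegative integer. Then $p$ is entire, and $|p|$ is bounded below on a real half-line. So $\int_{-R}^R|p|\ge M+1$ for some $R=O(M)$, and $|p-\tilde g|\ge1/(2R)$ somewhere in $[-R,R]$.

Consider the Bernstein ellipses whose foci are the endpoints of the segment in \eqref{eq:slow}. One of them, with parameter $\varrho=O(R)$, contains $[-R,R]$. Hadamard's three circles theorem, transferred by the Joukowski map to the parameters $1,\varrho,\varrho^2$, gives $(2R)^{-2}\le\mathcal E\exp(M^{O(1)})$. This is \eqref{eq:final}.

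Suppose instead that some $\alpha_j$ is not a nonnegative integer. Fix a circle about $\xi_j$ which encloses no other $\xi_i$. Continue $p$ from $I$ along a fixed path to this circle, and once around it. Applying the two-constants theorem along a fixed chain of discs gives
\[
|p-\tilde g|+|p'-\tilde g'|\le\exp(M^{O(1)})\,\mathcal E^{c_1}
\]
along the circle, for a constant $c_1>0$. If the right side were below a small enough constant, then $\frac1{2\pi i}\oint\tilde g'/\tilde g$ would be closer to $\frac1{2\pi i}\oint p'/p=\alpha_j$ than any nonnegative integer is. This contradicts the argument principle, so \eqref{eq:final} holds in this case too.

Comparing \eqref{eq:slow} and \eqref{eq:final} gives $c_0B\le M^{O(1)}+(M+1)\ln B$. Hence $B\le M^{O(1)}\le C^N$. \qed

\end{document}
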